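\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{b^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sinc}{sinc}

\title[Automatic extendibility of geodesics at barycenters]{Automatic extendibility of geodesics at barycenters in Riemannian manifolds, and its failure in Alexandrov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Known fast rates for empirical barycenters assume that the geodesics joining the barycenter to the data can be prolonged at both ends. We determine how much of this hypothesis is forced by being a barycenter. For every probability measure on a closed Riemannian manifold, the points whose geodesic cannot be prolonged by a fraction $t$ of its length have mass $O(t\log(1/t))$, and the $\eps$-neighborhood of the cut locus of the barycenter has mass $O(\eps^{2/3})$. Both orders are attained on a positively curved surface. In particular, empirical and Wasserstein barycenters of $n$ arbitrary inputs keep a margin of order $n^{-3/2}$ from the cut locus, which is optimal. A lower curvature bound alone forces no extension: we construct a smooth density on an Alexandrov surface whose barycenter is an interior point of no geodesic.
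\end{abstract}

\maketitle

\section{Introduction}

An average has to balance all the data at once, and on a curved space this restricts where the data can lie. A point close to the cut locus of the average can reach it by a second, almost equally short, route. If many points do so, moving the average along that route lowers the variance. The purpose of this paper is to determine how much mass can sit in such positions, with no assumption on the distribution.

The circle $\R/2\pi\mathbb Z$ shows the kind of statement we are after. Suppose that $0$ minimizes $F(b)=\int d^2(b,x)\ud P(x)$. For $0<u\le\pi$,
\[
0\le F(u)+F(-u)-2F(0)=2u^2-4\pi\int\big(u-d(x,\pi)\big)_+\ud P(x).
\]
The choice $u=2\eps$ gives
\begin{equation}\label{eq:circle}
P\{x:d(x,\pi)\le\eps\}\le\frac{2\eps}{\pi}.
\end{equation}
Constraints of this type on the circle go back to Hotz and Huckemann~\cite{HH15}. In higher dimension the two competing routes can be almost parallel, and we will see that the linear bound \eqref{eq:circle} then fails.

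\subsection{Barycenters and extendible geodesics}

A \emph{barycenter} of a probability measure $P$ on a metric space $(S,d)$ is a minimizer $\bs$ of $b\mapsto\int d^2(b,x)\ud P(x)$. The minimal value is denoted by $\sigma^2$. An \emph{empirical barycenter} $b_n$ is a barycenter of the empirical measure of $n$ points. Geodesics are always minimizing and have constant speed. A geodesic $\gamma:[0,1]\to S$ is \emph{$(\lambda_{\rm in},\lambda_{\rm out})$-extendible} if it is the restriction of a geodesic defined on $[-\lambda_{\rm in},1+\lambda_{\rm out}]$.

Building on~\cite{ALP20}, Le Gouic, Paris, Rigollet and Stromme~\cite{LPRS23} made this notion the key to fast rates in nonnegative curvature. They assume that $\bs$ is joined to every point of the support by a $(\lambda_{\rm in},\lambda_{\rm out})$-extendible geodesic and that $k=\lambda_{\rm out}/(1+\lambda_{\rm out})-1/\lambda_{\rm in}$ is positive. For an i.i.d.\ sample, they then obtain $\mathbb E\,d^2(b_n,\bs)\le4\sigma^2/(k^2n)$. Since $\bs$ is itself determined by $P$, it is natural to ask the opposite question: \emph{how far do these geodesics extend automatically?}

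On general manifolds, the answers known to us are qualitative. Le and Barden~\cite{LB14} proved that the points joined to $\bs$ by several geodesics have zero mass. Lytchak and Huckemann~\cite{LH25} extended this to the whole cut locus, so that almost every geodesic from $\bs$ extends by some unspecified amount. For finitely supported measures, the avoidance of the cut locus is due to Kim and Pass~\cite{KP15}, and it underlies their study of Wasserstein barycenters~\cite{KP17}. Quantitative conditions on the mass near the cut locus have instead been used as hypotheses in limit theorems~\cite{BL17,HLW24,Nak26}.

Two of our tools come from earlier work. Detecting the cut locus by second differences of the distance goes back to~\cite{CMS01}, and is central to~\cite{Gen20,LH25}. Describing it by the energy of broken geodesics, which degenerates at conjugate midpoints, is standard in the study of heat kernels~\cite{NS04,BBN12}.

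\subsection{Overview of main results}

Let $M$ be a closed connected smooth Riemannian manifold. Write $\Cut\subset M\times M$ for the set of pairs $(y,x)$ such that $x$ lies in the cut locus $\Cut(y)$ of $y$, and set
\[
\Delta(y,x)=\min_{(y',x')\in\Cut}\max\{d(y,y'),d(x,x')\}.
\]
Thus $\Delta(y,x)$ is at most both $d(x,\Cut(y))$ and $d(y,\Cut(x))$. Let $N_t(y)$ be the open set of points $x$ such that no geodesic from $y$ to $x$ is $(t,t)$-extendible.

\begin{thm}[Main theorem]\label{thm:main}
There is a constant $C$, depending only on $M$, such that for every probability measure $P$ on $M$, every barycenter $\bs$ of $P$, and all $t\in(0,1/2]$ and $\eps>0$,
\begin{align}
P\big(N_t(\bs)\big)&\le C\,t\log(1/t),\label{eq:log}\\
P\{x:\Delta(\bs,x)\le\eps\}&\le C\,\eps^{2/3}.\label{eq:twothirds}
\end{align}
\end{thm}

No density, uniqueness or curvature sign is assumed. Letting $\eps\to0$ recovers the zero-mass theorem on closed manifolds. Both bounds come from a single inequality (Theorem~\ref{thm:master}). Up to a constant factor, that inequality is the only constraint that a barycenter places on the data (Theorem~\ref{thm:converse}).

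The extensions provided by \eqref{eq:log} are short, and they do not yield the condition $k>0$. No general statement could, since slow rates occur on spheres~\cite{EH19}. They do give deterministic margins for finite samples.

\begin{cor}\label{cor:emp}
There is $c=c(M)>0$ with the following properties.
\begin{enumerate}
\item If $b_n$ is an empirical barycenter of any $x_1,\dots,x_n\in M$, then for each $i$ the geodesic from $b_n$ to $x_i$ is $(c/n,c/n)$-extendible, and $\Delta(b_n,x_i)\ge c\,n^{-3/2}$.
\item Let $\bar\mu$ be a $2$-Wasserstein barycenter of any probability measures $\mu_1,\dots,\mu_n$ on $M$, with weights $\theta_1,\dots,\theta_n>0$ of sum one. Then every optimal plan from $\bar\mu$ to $\mu_i$ is supported in $\{\Delta\ge c\,\theta_i^{3/2}\}$.
\end{enumerate}
\end{cor}

Neither the logarithm nor the exponent $2/3$ can be improved.

\begin{thm}\label{thm:sharp}
There are a smooth metric of positive curvature on the $2$-sphere, a point $o$, and constants $c,C>0$ such that the following hold. In \textup{(1)} and \textup{(2)}, $o$ is the unique barycenter of each measure.
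\begin{enumerate}
\item There is a probability measure $P$ with
\[
\limsup_{t\to0}\frac{P(N_t(o))}{t\log(1/t)}>0,\qquad
\liminf_{\eps\to0}\frac{P\{x:d(x,\Cut(o))\le\eps\}}{\eps^{2/3}/\log^2(1/\eps)}>0.
\]
\item For every small $\eps$ there is a probability measure $P_\eps$ with $P_\eps\{x:d(x,\Cut(o))\le\eps\}\ge c\,\eps^{2/3}$.
\item For every large $n$ there are $x_1,\dots,x_n$ with empirical barycenter $o$ such that $x_1\in N_{C/n}(o)$ and $d(x_1,\Cut(o))\le Cn^{-3/2}$.
\end{enumerate}
\end{thm}

The results of~\cite{LPRS23} require only a lower curvature bound. In that generality Theorem~\ref{thm:main} has no counterpart.

\begin{thm}\label{thm:alex}
There are a complete nonnegatively curved Alexandrov surface, smooth outside one point $o$, and a probability measure $P$ with a smooth compactly supported density, such that:
\begin{enumerate}
\item $o$ is the unique barycenter of $P$, and $\mathbb E\,d^2(b_n,o)\le16\sigma^2/n$ for i.i.d.\ samples from $P$;
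\item $o$ is an interior point of no nonconstant geodesic.
\end{enumerate}
\end{thm}

Points of convex surfaces through which no geodesic passes are classical~\cite{Zam82}, and singular spaces are also discussed in~\cite{LH25}. The point of Theorem~\ref{thm:alex} is that such a point can be a perfectly stable barycenter of a smooth density.

\section{Geometry of midpoints}

\subsection{Preliminaries}

In Sections 2 and 3, $M$ has dimension $D$, and $c,C$ are positive constants that depend only on $M$ and may change from line to line. We use the following standard facts~\cite{Sak96}. The set $\Cut$ is compact, symmetric and disjoint from the diagonal, and $d^2$ is smooth outside it. A pair belongs to $\Cut$ exactly when it is joined by two geodesics or is conjugate along a geodesic. A solution of the geodesic equation issued from $y$ is minimizing until it first meets $\Cut(y)$, and not beyond. For each $y$ we fix a Borel choice of vectors $\log_yx\in T_yM$ with $\exp_y(\log_yx)=x$ and $|\log_yx|=d(y,x)$.

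The \emph{excess} of a point $m$ with respect to a pair $(y,x)$ is
\[
E_{y,x}(m)=d^2(y,m)+d^2(m,x)-\tfrac12d^2(y,x).
\]
It is nonnegative, and it vanishes exactly at the midpoints of the geodesics from $y$ to $x$. We call these the midpoints of $(y,x)$. Unlike $d^2(y,x)$, the excess is uniformly smooth near every midpoint.

\begin{lem}\label{lem:smooth}
There are $L\ge1$ and $r>0$, with $2r$ smaller than the injectivity radius, such that the following hold whenever $m_0$ is a midpoint of $(y,x)$ and $z\in\{y,x\}$.
\begin{enumerate}
\item The set $B(z,2r)\times B(m_0,2r)$ misses $\Cut$, and on it the covariant derivatives of $d^2$ of orders one to four are bounded by $L/2$.
\item For all $z',m\in M$,
\[
\big|d^2(z',m)-d^2(z',m_0)-d^2(z,m)+d^2(z,m_0)\big|\le L\,d(z,z')\,d(m,m_0).
\]
\item For all $m\in M$ and all $u\in T_yM$ with $|u|\le r$,
\[
d^2(\exp_yu,m)\le d^2(y,m)-2\langle\log_ym,u\rangle+L|u|^2.
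\]
\item For all $m,m'\in M$, $d(m,m')\le L|\log_ym-\log_ym'|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The triples $(y,x,m_0)$ form a compact set. A midpoint is never a cut point of an endpoint, so the pairs $(z,m_0)$ form a compact set disjoint from $\Cut$.

(2) If $d(z,z')$ and $d(m,m_0)$ are at most $r$, integrate the mixed second derivative of $d^2$ along two geodesics. Otherwise, the left-hand side is at most $4\diam(M)\min\{d(z,z'),d(m,m_0)\}$, and it suffices that $L\ge4\diam(M)/r$.

(3) Let $m'=\exp_y(\frac12\log_ym)$. Then $d^2(\cdot,m)\le2d^2(\cdot,m')+2d^2(m',m)$, with equality at $y$. By (1), the right-hand side has Hessian at most $L$ on $B(y,2r)$. Its gradient at $y$ is $-2\log_ym$.

(4) The maps $\exp_y$ are uniformly Lipschitz on balls of radius $\diam(M)$.
\end{proof}

\subsection{Detours}

Given $\rho,\delta>0$, we say that $(y,x)$ \emph{has a $(\rho,\delta)$-detour} if there are a midpoint $m_0$ of $(y,x)$ and a point $m$ such that
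\[
d(m,m_0)\ge\delta,\qquad E_{y,x}(m)\le\rho\,d(m,m_0).
\]
Proximity to the cut locus and failure of extendibility both produce detours. The first does so at a scale known in advance.

\begin{lem}\label{lem:cut}
If $\Delta(y,x)\le\eps\le r^3$, then $(y,x)$ has a $(4L\eps,\eps^{1/3}/2)$-detour.
\end{lem}

\begin{proof}
Let $s=\eps^{1/3}$. Choose $(y',x')\in\Cut$ with $d(y,y'),d(x,x')\le\eps$, and write $E=E_{y,x}$ and $E'=E_{y',x'}$. Let $m_1$ be a midpoint of $(y',x')$. We claim that there is $m_2$ with
\begin{equation}\label{eq:quartic}
d(m_1,m_2)\ge s,\qquad E'(m_2)\le Ls^4.
\end{equation}
If $(y',x')$ has a midpoint at distance at least $s$ from $m_1$, take it. Otherwise we take $m_2=\alpha(s)$ for a suitable unit-speed curve $\alpha(\tau)=\exp_{m_1}(\tau e)$. The function $\phi=E'\circ\alpha$ is nonnegative and smooth on $(-2r,2r)$, with $\phi(0)=\phi'(0)=0$ and $|\phi^{(4)}|\le L$. There are two cases.

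Suppose that there is a second midpoint, at distance $a\in(0,s)$ from $m_1$, and let $\alpha$ pass through it. Then $\phi(a)=\phi'(a)=0$. The remainder formula for Hermite interpolation gives $\phi(s)=\phi^{(4)}(\xi)s^2(s-a)^2/24\le Ls^4$ for some $\xi\in[0,s]$.

Suppose that $m_1$ is the only midpoint. Distinct geodesics have distinct midpoints, so there is a single geodesic from $y'$ to $x'$. It carries a nonzero Jacobi field $J$ with $J(0)=J(1)=0$. As $(y',m_1)\notin\Cut$, we have $J(1/2)\ne0$, and we normalize $e=J(1/2)$ to have length one. By the second variation formula, the Hessians of $d^2(y',\cdot)$ and $d^2(\cdot,x')$ in the direction $e$ are $\langle J'(1/2),e\rangle$ and $-\langle J'(1/2),e\rangle$. Hence $\phi''(0)=0$. Since $\phi\ge0$, also $\phi'''(0)=0$, and Taylor's formula gives \eqref{eq:quartic}.

Now let $m_0$ be a midpoint of $(y,x)$. One of $m_1,m_2$, call it $m$, satisfies $d(m,m_0)\ge s/2$. Applying Lemma~\ref{lem:smooth}(2) at both endpoints,
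\[
E(m)=E(m)-E(m_0)\le E'(m)-E'(m_0)+2L\eps\,d(m,m_0)\le Ls^4+2L\eps\,d(m,m_0).
\]
It remains to note that $s^4=\eps s\le2\eps\,d(m,m_0)$.
\end{proof}

For extendibility the scale of the detour is not determined, but it is bounded below.

\begin{lem}\label{lem:ext}
Let $t\le t_0=\min\{r,r/\diam(M)\}$ and $x\in N_t(y)$. Then there are a midpoint $m_0$ of $(y,x)$ and a point $m$ such that
\[
d(m,m_0)\ge t,\qquad E_{y,x}(m)\le Ct\,d^2(m,m_0).
\]
\end{lem}

\begin{proof}
Let $\gamma$ be a geodesic from $y$ to $x$, continued to $\R$ as a solution of the geodesic equation. Set $m_0=\gamma(1/2)$, $y'=\gamma(-t)$ and $x'=\gamma(1+t)$. Both $d(y,y')$ and $d(x,x')$ are at most $\eps=t\diam(M)\le r$. By Lemma~\ref{lem:smooth}(1), $\gamma$ meets no cut point of $m_0$ on $[-t,1+t]$. It is therefore minimizing on $[-t,1/2]$ and on $[1/2,1+t]$. Consequently $m_0$ is a critical point of
\[
H=d^2(y',\cdot)+d^2(\cdot,x'),\qquad\text{and}\qquad H(m_0)=\tfrac12(1+2t)^2d^2(y,x).
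\]
Since $x\in N_t(y)$, we have $d(y',x')<(1+2t)d(y,x)$. A midpoint $m$ of $(y',x')$ thus satisfies $H(m)<H(m_0)$.

The function $\Theta=E_{y,x}-H+H(m_0)$ vanishes at $m_0$ together with its gradient. By the bound on third derivatives in Lemma~\ref{lem:smooth}(1), its Hessian is at most $L\eps$ on $B(m_0,2r)$. By Lemma~\ref{lem:smooth}(2), $\Theta\le2L\eps\,d(\cdot,m_0)$ everywhere. Using the first fact within distance $r$ of $m_0$ and the second beyond, we obtain $\Theta\le Ct\,d^2(\cdot,m_0)$ on $M$. Hence
\[
E_{y,x}(m)<\Theta(m)\le Ct\,a^2,\qquad a=d(m,m_0)>0.
\]
If $a\ge t$ we are done. Otherwise, let $\alpha$ be the unit-speed solution of the geodesic equation with $\alpha(0)=m_0$ and $\alpha(a)=m$, and let $\phi=E_{y,x}\circ\alpha$. Taylor's formula gives $|\phi(\tau)/\tau^2-\phi''(0)/2|\le L\tau/6$ on $(0,r]$. Therefore $\phi(t)/t^2\le\phi(a)/a^2+Lt/3\le Ct$, and we replace $m$ by $\alpha(t)$.
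\end{proof}

\section{Main results}

\subsection{A master inequality}

For $o,x\in M$ and $\rho>0$, define
\[
\Psi_o(x,\rho)=\max\big\{\rho\,d(m,m_0)-E_{o,x}(m):\ m\in M,\ m_0\text{ a midpoint of }(o,x)\big\}.
\]
This function is nonnegative and upper semicontinuous in $x$. It measures what can be gained by rerouting the geodesic to $x$ when $o$ is moved by about $\rho$.

\begin{thm}\label{thm:master}
If $o$ is a barycenter of $P$, then for all $\rho>0$,
\begin{equation}\label{eq:master}
\int\Psi_o(x,\rho)\ud P(x)\le C\rho^2.
\end{equation}
In particular, for all $\rho,\delta>0$,
\begin{equation}\label{eq:markov}
P\{x:(o,x)\text{ has a }(\rho,\delta)\text{-detour}\}\le C\rho/\delta.
\end{equation}
\end{thm}

\begin{proof}
For $u\in T_oM$ with $|u|\le r$, set
\[
G_x(u)=2L|u|^2+d^2(o,x)-\tfrac12d^2(\exp_ou,x)-\tfrac12d^2(\exp_o(-u),x).
\]
This is an even function of $u$. Because $o$ is a barycenter, $\int G_x(u)\ud P(x)\le2L|u|^2$.

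For any $m$, Lemma~\ref{lem:smooth}(3) gives
\[
\tfrac12d^2(\exp_ou,x)\le d^2(\exp_ou,m)+d^2(m,x)\le\tfrac12d^2(o,x)+E_{o,x}(m)-2\langle\log_om,u\rangle+L|u|^2.
\]
Add to this the same inequality for $-u$ and a midpoint $m_0$. We obtain
\[
G_x(u)\ge2\langle\log_om-\log_om_0,u\rangle-E_{o,x}(m).
\]
The choice $m=m_0$ shows that $G_x\ge0$. Let $e_1,\dots,e_D$ be an orthonormal basis of $T_oM$. By Lemma~\ref{lem:smooth}(4), some coordinate of $\log_om-\log_om_0$ has absolute value at least $d(m,m_0)/(L\sqrt D)$. Hence, if $h=L\sqrt D\rho/2$ is at most $r$,
\[
\Psi_o(x,\rho)\le\sum_{i=1}^DG_x(he_i).
\]
Integrating proves \eqref{eq:master} in this range. If $h>r$, then $\Psi_o(x,\rho)\le\rho\diam(M)\le C\rho^2$.

Finally, a $(\rho,\delta)$-detour gives $\Psi_o(x,2\rho)\ge\rho\delta$, and \eqref{eq:markov} follows from Markov's inequality.
\end{proof}

\subsection{Tail bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
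After enlarging $C$, we may assume that $\eps\le r^3$ and $t\le t_0$. Lemma~\ref{lem:cut} and \eqref{eq:markov} give
\[
P\{x:\Delta(\bs,x)\le\eps\}\le C\,\frac{4L\eps}{\eps^{1/3}/2},
\]
which is \eqref{eq:twothirds}.

Next let $x\in N_t(\bs)$, and take $m,m_0$ from Lemma~\ref{lem:ext}. Put $\delta_j=2^jt$. There is an integer $j$ with $0\le j\le\log_2(\diam(M)/t)$ and $\delta_j\le d(m,m_0)<2\delta_j$. For this $j$,
\begin{equation}\label{eq:scale}
(\bs,x)\text{ has a }(Ct\delta_j,\delta_j)\text{-detour}.
\end{equation}
By \eqref{eq:markov}, for each $j$ the points satisfying \eqref{eq:scale} have mass at most $Ct$. Summing over $j$ proves \eqref{eq:log}.
\end{proof}

An atom uses a single value of $j$, so it incurs no logarithm. The proof shows that
\begin{equation}\label{eq:atom}
P\{x\}\ge p>0\quad\Longrightarrow\quad x\notin N_{cp}(\bs)\ \text{ and }\ \Delta(\bs,x)\ge cp^{3/2}.
\end{equation}

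\begin{proof}[Proof of Corollary~\ref{cor:emp}]
Part (1) is \eqref{eq:atom} with $p=1/n$. For (2) we use the usual gluing argument~\cite{AC11,KP17}. Choose any optimal plans from $\bar\mu$ to the $\mu_i$, and glue them into a random vector $(Z,X_1,\dots,X_n)$. Let $Z'$ be a measurable choice of a barycenter of $\sum_i\theta_i\delta_{X_i}$. By minimality of $\bar\mu$,
\[
\mathbb E\sum_i\theta_id^2(Z,X_i)\le\sum_i\theta_iW_2^2(\mathrm{Law}(Z'),\mu_i)\le\mathbb E\sum_i\theta_id^2(Z',X_i).
\]
Thus $Z$ is almost surely a barycenter of $\sum_i\theta_i\delta_{X_i}$, and \eqref{eq:atom} applies with $p=\theta_i$.
\end{proof}

\begin{rem}\rm
Theorem~\ref{thm:main} also holds on a complete manifold for measures supported in a fixed compact set, with a constant depending on that set. Indeed, one can double a large smooth compact domain and smooth the metric along the seam. This produces a closed manifold without changing the barycenters or any of the relevant geodesics.
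\end{rem}

\subsection{Hugging and a converse}

The \emph{hugging function} $k_o^b(x)$ of~\cite{LPRS23} is defined, for $b\ne o$, by
\begin{equation}\label{eq:hug}
k_o^b(x)\,d^2(o,b)=d^2(b,x)-d^2(o,x)+2\langle\log_ox,\log_ob\rangle.
\end{equation}
Note that $k_o^b(o)=1$, and that $|k_o^b(x)|\le C$ when $d(o,b)\ge r$.

In nonnegative curvature, it is shown in~\cite{LPRS23} that $(t,t)$-extendibility implies $k_o^b(x)\ge t/(1+t)-1/t$. On such manifolds, Theorem~\ref{thm:main} therefore gives the maximal inequality
\[
P\Big\{x:\inf_bk_{\bs}^b(x)\le-\Lambda\Big\}\le C\,\frac{\log\Lambda}{\Lambda},\qquad\Lambda\ge2.
\]
The hugging function also shows that \eqref{eq:master} loses nothing.

\begin{thm}\label{thm:converse}
Let $o\in M$ and let $Q$ be a positive measure of mass at most one. The following are equivalent.
\begin{enumerate}
\item $P\ge aQ$ for some $a>0$ and some probability measure $P$ with barycenter $o$.
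\item $\sup_{\rho>0}\rho^{-2}\int\Psi_o(x,\rho)\ud Q(x)<\infty$.
\item There is $K\ge0$ such that $\int k_o^b(x)\ud Q(x)\ge-K$ for all $b\ne o$.
\end{enumerate}
Under \textup{(3)}, one can take $a=c/(1+K)$ in \textup{(1)}, and $o$ is then the unique barycenter of $P$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:master} shows that (1) implies (2).

Assume (2). It suffices to treat $b=\exp_ou$ with $0<|u|\le r$. Let $m_0=\exp_o(\frac12\log_ox)$ and let $m$ be a midpoint of $(b,x)$. By parts (2) and (1) of Lemma~\ref{lem:smooth},
\begin{align*}
\tfrac12d^2(b,x)&=d^2(b,m)+d^2(m,x)\\
&\ge\tfrac12d^2(o,x)+E_{o,x}(m)+d^2(b,m_0)-d^2(o,m_0)-L|u|\,d(m,m_0)\\
&\ge\tfrac12d^2(o,x)-\langle\log_ox,u\rangle-L|u|^2-\Psi_o(x,L|u|).
\end{align*}
Thus $k_o^b(x)\ge-2L-2\Psi_o(x,L|u|)/|u|^2$, and (3) follows by integration.

Assume (3). Let $\eta=r/\diam(M)$ and $z=\exp_o(-\eta\int\log_ox\ud Q(x))$. Then $d(o,z)\le r$. Lemma~\ref{lem:smooth}(1) with $y=x=m_0=o$ and Taylor's formula give $k_o^b(z)\ge-C_0$ for all $b$, with $C_0=C_0(M)$. Set
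\[
P=\beta(\eta Q+\delta_z)+\big(1-\beta\eta Q(M)-\beta\big)\delta_o,\qquad\beta=\frac1{2(2+K+C_0)}.
\]
Then $\int\log_ox\ud P(x)=0$ and $\int k_o^b\ud P\ge1-\beta(2+K+C_0)=1/2$. Integrating \eqref{eq:hug} yields
\[
\int\big(d^2(b,x)-d^2(o,x)\big)\ud P(x)\ge\tfrac12d^2(o,b).\qedhere
\]
\end{proof}

\section{Positively curved spaces}

\subsection{A smooth surface on which the bounds are attained}

Identify $\R^2$ with $\mathbb C$ and, in polar coordinates $(R,\theta)$, consider the metric
\[
\mathrm dR^2+\frac{R^2}{1+R^2}\,\mathrm d\theta^2,
\]
whose curvature is $3/(1+R^2)^2$. This surface is the classical quotient of Euclidean $\mathbb C\times\R$ by screw motions: the map $(z,h)\mapsto e^{-ih}z$ is a Riemannian submersion onto it. Therefore
\begin{equation}\label{eq:dist}
d^2(y,x)=\min_{h\in\R}\big\{|y-e^{ih}x|^2+h^2\big\}.
\end{equation}
Geodesics from $y$ to $x$ correspond bijectively to minimizers $h$. They are the projections of the segments from $(y,0)$ to $(e^{ih}x,h)$.

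We close up the surface by continuing the concave function $R/\sqrt{1+R^2}$ beyond $R=20$, so as to obtain a smooth rotationally symmetric sphere $M$ of positive curvature. Points with $R\le2$ are at distance at most $4$ from each other, so their distances and geodesics are unchanged. From now on the constants refer to this $M$.

Let $o=1\in\mathbb C$. For $w\in(0,1]$ and $t\in[0,1/4]$, set
\[
x_{w,t}=-\varrho\,e^{itw},\qquad\varrho=(1-t)\frac{w}{\sin w}\le2.
\]

\begin{lem}\label{lem:family}
Let $t>0$ and $x=x_{w,t}$.
\begin{enumerate}
\item There is a unique geodesic from $o$ to $x$. It is neither $(2t,0)$-extendible nor $(0,2t)$-extendible.
\item If $t=w^2/12$, then $d(x,\Cut(o))\le w^3/12$.
\item For each $b\ne o$ there is $\rho>0$, independent of $w$ and $t$, such that
\[
-k_o^b(x)\le\frac Ct\qquad\text{and}\qquad-k_o^b(x)\le\frac C{w^2}+C\,\frac w\rho\,\mathbf 1\{tw<4\rho\}.
\]
\end{enumerate}
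\end{lem}

\begin{proof}
With $\tau=h+tw$, formula \eqref{eq:dist} reads $d^2(o,x)=1+\varrho^2+\min_\tau W(\tau)$, where
\[
W(\tau)=2\varrho\cos\tau+(\tau-tw)^2.
\]
Let $W_0$ be this function for $t=0$. Expanding the squares gives
\begin{equation}\label{eq:W}
W(\tau)-W(w)=(1-t)\big(W_0(\tau)-W_0(w)\big)+t(\tau-w)^2.
\end{equation}
As a function of $s=\tau^2$, $W_0$ has derivative $(\sinc w-\sinc\sqrt s)/\sinc w$, where $\sinc\tau=(\sin\tau)/\tau$. The function $\sinc\sqrt s$ has a strictly negative derivative on $[0,\pi^2]$, and it is at most $1/\pi<\sinc1$ afterwards. Hence the derivative of $W_0$ has the sign of $s-w^2$, and its absolute value is at least $c\min\{|s-w^2|,1\}$. Integrating,
\begin{equation}\label{eq:well}
W_0(\tau)-W_0(w)\ge c\min\big\{(\tau^2-w^2)^2,|\tau^2-w^2|\big\}.
\end{equation}
In particular $W_0$ has the two minimizers $\pm w$, so that $-w/\sin w\in\Cut(o)$. For $t>0$, the only minimizer of $W$ is $w$.

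(1) The geodesic is thus unique. Together with its continuation, it is the projection of
\[
s\mapsto\big(z(s),\,s(1-t)w\big),\qquad z(s)=1-s-s\varrho e^{iw}.
\]
The argument of $z(s)$ is decreasing, and goes from $0$ to $-(\pi-w)$ on $[0,1]$. The polar angle of the geodesic therefore decreases at speed at least $(1-t)w$, and it sweeps $\pi-tw$ on $[0,1]$. After a prolongation by $2t$ at either end, it sweeps more than $\pi$. A proper subarc then sweeps exactly $\pi$. Its mirror image is a different curve with the same endpoints and length, so the prolongation is not minimizing.

(2) Here $\varrho\ge(1-w^2/12)(1+w^2/6)>1$. Hence $\varrho=w'/\sin w'$ for some $w'\in(0,1]$, and $-\varrho\in\Cut(o)$. Moreover $d(x,-\varrho)\le tw$.

(3) If $b$ lies outside a fixed small neighborhood of $o$, then $|k_o^b|\le C$ and we take $\rho=1$. Otherwise write $b=1+u$, and let $\rho=|u|$ be the Euclidean modulus. Set
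\[
\ell(u)=2\operatorname{Re}\big(\bar u(1+\varrho e^{iw})\big),\qquad\Xi(\rho)=\sup_\tau\big\{4\rho|\tau-w|-W(\tau)+W(w)\big\}.
\]
Expanding the square in \eqref{eq:dist} and using $|e^{i\tau}-e^{iw}|\le|\tau-w|$, we get
\[
-\Xi(\rho)\le d^2(b,x)-d^2(o,x)-\ell(u)\le\rho^2.
\]
By \eqref{eq:W}, $\Xi(\rho)\le4\rho^2/t$. Hence $\ell$ is the differential of $d^2(\cdot,x)$ at $o$, namely $-2\langle\log_ox,\cdot\rangle$. Since $\log_ob=u+O(\rho^2)$ and $d(o,b)\ge c\rho$, it follows that
\[
-k_o^b(x)\le C+C\,\Xi(\rho)/\rho^2.
\]
This proves the first bound.

For the second, put $\delta=|\tau-w|$. If $\tau\notin[-2w,0]$, then $|\tau+w|\ge\max\{w,\delta/3\}$. So \eqref{eq:W} and \eqref{eq:well} give $W(\tau)-W(w)\ge cw^2\delta^2$. If $\tau\in[-2w,0]$, then $w\le\delta\le3w$ and $W(\tau)-W(w)\ge t\delta^2$. Therefore
\[
\Xi(\rho)\le C\rho^2/w^2+12\rho w\,\mathbf 1\{tw<4\rho\}.\qedhere
\]
\end{proof}

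The last bound explains the logarithm. A point $x_{w,t}$ contributes a term of order $1/t$ only at the scale $\rho\approx tw$. A mass of order $t$ can thus be placed at each of many dyadic values of $w$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $y_w=x_{w,w^2/12}$. By Lemma~\ref{lem:family}, $d(y_w,\Cut(o))\le w^3/12$, and $w^2k_o^b(y_w)\ge-C$ for all $b$.

(2) Choose $w$ with $w^3/12=\eps$, and apply Theorem~\ref{thm:converse} to $Q=w^2\delta_{y_w}$. The resulting measure has unique barycenter $o$ and an atom of mass at least $cw^2$ at $y_w$.

(3) By \eqref{eq:atom} applied to that measure, the geodesic $\gamma$ from $o$ to $y_w$ is $(c_1w^2,c_1w^2)$-extendible, for a constant $c_1>0$. Choose $w$ with $c_1w^2=1/(n-1)$. Take $x_1=y_w$ and $x_2=\dots=x_n=\gamma(-1/(n-1))$. The point $o$ lies at the fraction $1/n$ of a geodesic from $x_2$ to $x_1$, so it is an empirical barycenter. The two claims follow from parts (1) and (2) of Lemma~\ref{lem:family}.

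(1) For $t\le1/4$, let $I_t$ be the set of numbers $2^{-j}$ in $[t^{1/4},1]$ with $j$ an integer, and let
\[
Q_t=t\sum_{w\in I_t}\delta_{x_{w,t}}.
\]
This measure has mass of order $t\log(1/t)$ and is carried by $N_{2t}(o)$. Fix $b\ne o$, with its associated $\rho$. Lemma~\ref{lem:family}(3) gives
\[
-\int k_o^b\ud Q_t\le C\sqrt t+CB_t,\qquad B_t=\frac t\rho\sum_{w\in I_t,\ tw<4\rho}w.
\]
Summing the geometric series, $B_t\le\min\{8,2t/\rho\}$. Also $B_t=0$ unless $t^{5/4}<4\rho$.

Let $t_l=2^{-2^l}$ for $l\ge1$, and let $l_0$ be the first index with $t_{l_0}^{5/4}<4\rho$. Then $B_{t_l}=0$ for $l<l_0$, and $B_{t_{l_0}}\le8$. For $l>l_0$,
\[
B_{t_l}\le2t_{l-1}^2/\rho\le8t_{l-1}^{3/4}.
\]
Hence $\sum_lB_{t_l}\le C$, uniformly in $b$. It follows that the finite measure
\[
Q=\sum_{l\ge1}Q_{t_l}+\sum_{j\ge1}\frac{4^{-j}}{j^2}\,\delta_{y_{2^{-j}}}
\]
satisfies $\int k_o^b\ud Q\ge-C$ for all $b$. After normalizing $Q$, Theorem~\ref{thm:converse} provides $P\ge cQ$ with unique barycenter $o$. The first sum gives the first claim, along $t=2t_l$. The second sum gives the second claim, by taking the least $j$ with $8^{-j}/12\le\eps$.
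\end{proof}

\subsection{An Alexandrov surface with no geodesic through the barycenter}

The idea is to keep the surface flat in three sectors, which carry the data. Elsewhere we put curvature of order $1/R$, which is not integrable along rays.

\begin{proof}[Proof of Theorem~\ref{thm:alex}]
Let $\chi:\R/2\pi\mathbb Z\to[0,1/2]$ be smooth, $2\pi/3$-periodic, and zero exactly on the three arcs $|\theta-2\pi j/3|\le\pi/12$. These arcs are disjoint from their antipodes. On $\R^2$, with origin $o$ and Euclidean metric $g_0$, define
\[
g=\mathrm dR^2+\big(R-\chi(\theta)\eta(R)\big)^2\mathrm d\theta^2,\qquad\eta(R)=\frac{R^2}{1+R}.
\]
Then
\begin{equation}\label{eq:bilip}
\max\{1/2,\,1-R/2\}^2\,g_0\le g\le g_0.
\end{equation}
The associated length metric $d$ is complete, $d(o,x)=|x|$, and the geodesics from $o$ are radial segments. By \eqref{eq:bilip}, the tangent cone at $o$ is the Euclidean plane, with $\log_ox=x$.

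\emph{Curvature.} The function $\eta$ is convex, with $\eta(0)=0$ and $0\le\eta'(R)\le2R$. Mollifying $\eta((R-2\delta)_+)$ at scale $\delta$ gives a smooth convex function $\eta_\delta$ that vanishes near $0$ and satisfies $0\le\eta-\eta_\delta\le6\delta R$. Replacing $\eta$ by $\eta_\delta$ yields a complete smooth metric $g_\delta$, with curvature $\chi\eta_\delta''/(R-\chi\eta_\delta)\ge0$. The bi-Lipschitz constant between $g_\delta$ and $g$ tends to one. By Toponogov's theorem and passage to the limit~\cite{BBI01}, $d$ has nonnegative curvature.

\emph{No geodesic passes through $o$.} Near $o$, such a geodesic would consist of two radial segments. They must be opposite, because $g\le g_0$. So the geodesic contains the segment from $-a\xi$ to $a\xi$, for some $a\in(0,1]$ and some unit vector $\xi$ with $\chi(\xi)>0$.

Consider instead the polygonal path through $-a\xi$, $h\xi^\perp$ and $a\xi$, with $h>0$ small. Its Euclidean length is at most $2a+h^2/a$. Its second leg lies on a line at Euclidean distance $p\ge h/2$ from $o$. At unit Euclidean speed, the angular component of the velocity on this leg has size $p/R$. Since $R\le1$, the $g$-speed is at most $1-\chi(\theta)p^2/(4R)$. On the part where $\sqrt h\le R\le a$, the polar angle is within $O(\sqrt h)$ of that of $\xi$, so that $\chi(\theta)\ge\chi(\xi)/2$. The $g$-length of the path is therefore at most
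\[
2a+\frac{h^2}a-\frac{\chi(\xi)h^2}{32}\log\frac a{\sqrt h}.
\]
This is less than $2a$ for small $h$, which proves (2).

\emph{A hugging bound.} Let $x\ne o$ have polar angle within $\pi/24$ of some $2\pi j/3$, and let $\Sigma$ be the closed flat sector containing it. We claim that, for an absolute constant $A$,
\begin{equation}\label{eq:flat}
d(x,b)\ge|x-b|-A|b|^2\qquad\text{for all }b.
\end{equation}
This is clear if a geodesic from $x$ to $b$ stays in $\Sigma$. Otherwise let $z$ be its first point on $\partial\Sigma$. Then
\[
|x|+|b|\ge d(x,b)\ge|x-z|+d(z,b)\ge|x|-|z|\cos\frac\pi{24}+|z|-|b|,
\]
so $|z|=O(|b|)$. The rest of the geodesic has length at most $|z|+|b|$, and thus remains where $R=O(|b|)$. By \eqref{eq:bilip}, $d(z,b)\ge|z-b|-O(|b|^2)$. The triangle inequality now gives \eqref{eq:flat}.

By \eqref{eq:hug}, $(1-k_o^b(x))|b|^2=|x-b|^2-d^2(x,b)$. If $|b|\ge8|x|$, this is at most
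\[
(|b|+|x|)^2-(|b|-|x|)^2\le|b|^2/2.
\]
If $|b|\le8|x|$, it is at most $2A|x-b||b|^2\le18A|x||b|^2$, by \eqref{eq:flat}. Hence $k_o^b(x)\ge1/2$ for all $b$ as soon as $|x|\le1/(36A)$.

\emph{The measure.} Let $P$ have a smooth density, compactly supported among these points $x$ and invariant under the rotation by $2\pi/3$. Then $\int x\ud P(x)=0$, and \eqref{eq:hug} shows that $o$ is the unique barycenter. We conclude as in~\cite{LPRS23}. If $\bar X$ is the Euclidean average of the sample, then
\[
0\ge\frac1n\sum_{i=1}^n\big(d^2(b_n,X_i)-d^2(o,X_i)\big)\ge\frac12|b_n|^2-2\langle\bar X,b_n\rangle.
\]
Thus $d(b_n,o)\le4|\bar X|$. Since $\mathbb E|\bar X|^2=\sigma^2/n$, this proves (1).
\end{proof}

\end{document}
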